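# Photodissociation in Quantum Chaotic Systems: Joint Distribution of Partial Cross Sections at Different Energies and External Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the joint distribution of all partial photodissociation amplitudes at any finite number of values of the energy, of an external parameter and, in the orthogonal class, of a weak magnetic field. The model is the Gaussian orthogonal or unitary ensemble at the band center, with finitely many channels of arbitrary transmission and a dipole vector orthogonal to the channel vectors. We prove convergence in total variation, for large matrices, to an explicit ordinary integral whose dimension does not depend on the number of channels.

&nbsp;

Laser experiments on small molecules can resolve both the absorbed energy and the internal states of the fragments [1]. When dissociation proceeds through long-lived chaotic resonances, each partial cross section fluctuates with the energy and with any applied field. These fluctuations are correlated between channels, energies and field strengths, so a complete statistical description requires their joint distribution.

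Within the random matrix theory of scattering [2], Fyodorov and Alhassid [3] calculated the energy and parametric autocorrelation of the total cross section for the Gaussian orthogonal and unitary ensembles (GOE and GUE). They also obtained its distribution at one energy for the GUE, leaving the general GOE case open. Direct transitions were included later [4,5]. Further results concern a single energy: the distributions of the local Green function [6], of reflection eigenvalues with nonideal leads [7], and of one off-diagonal cross section [8], the last recently with partially broken time-reversal symmetry [9]. Higher correlation functions have supermatrix representations, which have been evaluated for strongly overlapping resonances [10]. Outside that regime, even the autocorrelation of a partial cross section is a long-standing difficulty, because it involves four Green functions [11]. Ref. [12] gives a recent review.

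Here we determine all finite-dimensional distributions of the partial and total cross sections, as functions of energy and external fields, in the model specified below. We condition on the excited wave functions, which leaves an average of determinants with no denominators. This use of the Kac–Rice formula follows Fyodorov's treatment of non-Hermitian eigenvectors [13]. The remaining average is done with the duality of Brézin and Hikami [14]. Our contribution is the resulting formula and the estimates that justify the limit.

Let $\beta=1$, $\mathbb F=\mathbb R$ for the GOE and $\beta=2$, $\mathbb F=\mathbb C$ for the GUE. Every matrix space carries the norm $\|B\|^2=\operatorname{tr}B^\dagger B$ and the associated Lebesgue measure. Let $H,V_1$ be Hermitian $N\times N$ matrices over $\mathbb F$ and, for $\beta=1$ only, let $V_2$ be real antisymmetric. They are independent, with densities proportional to $\exp(-\beta N\|\cdot\|^2/4)$.

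The dipole operator maps the ground state to the basis vector $e_0$. The $M$ channels enter through $\Gamma=\sum_{c=1}^M\gamma_ce_ce_c^\dagger$, and we put $\gamma_0=0$. As in [3], we describe the transmission coefficients by $g_c=2/T_c-1=(\gamma_c^{-1}+\gamma_c)/2$. For $j=1,\dots,n$ define

$$
\psi_j=A_j^{-1}e_0,\qquad A_j=\frac{z_j}N+i\Gamma-H-\frac1{\sqrt N}\sum_\alpha u_{\alpha j}V_\alpha ,\tag{1}
$$

with $u_{1j}=x_j$ and $u_{2j}=ib_j$. The real numbers $x_j$ and $b_j$ are the external parameter and the magnetic field, and $b_j=0$ for $\beta=2$. The energy is given by $\operatorname{Re}z_j=\pi E_j/\Delta$, where $\Delta=\pi/N$ is the mean level spacing. A uniform absorption $\operatorname{Im}z_j\ge0$ is allowed. The dimensionless partial and total cross sections are

$$
q_{jc}=\gamma_c|\psi_j(c)|^2,\qquad q_j=-\operatorname{Im}\psi_j(0)=\sum_cq_{jc}+\frac{\operatorname{Im}z_j}N\|\psi_j\|^2 .\tag{2}
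$$

To treat both ensembles together, put $m=2n/\beta$ and regard a row in $\mathbb C^n$ as a row in $\mathbb F^m$, listing real and imaginary parts if $\beta=1$. For $a\in\mathbb C^n$, let $[a]$ be the $m\times m$ matrix over $\mathbb F$ that, acting from the right, multiplies the $j$th complex entry by $a_j$. The vectors $\psi_j$ then form a matrix $\Psi\in\mathbb F^{N\times m}$. Its rows $X_0,\dots,X_M$ form a matrix $X$, which determines all the quantities (2). We also keep the overlap matrix $C=\Psi^\dagger\Psi/N$.

Let $Y$ have the rows $Y_0=-(1,\dots,1)\in\mathbb C^n$ and $Y_c=\gamma_cX_c[i]$. Let $v_\alpha$ be $m\times m$ matrices with the symmetry of $V_\alpha$, and write $\langle\cdot\rangle_v$ for the normalized average with weight $\exp(-\beta\sum_\alpha\|v_\alpha\|^2/4)$. Put $U_\alpha=C^{1/2}v_\alpha C^{1/2}$ and

$$
F=C[z]+X^\dagger Y-\sum_\alpha U_\alpha[u_\alpha],\qquad
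R=X^\dagger X+Y^\dagger Y+\sum_\alpha[u_\alpha]^\dagger C[u_\alpha].\tag{3}
$$

We write $F_-=(F-F^\dagger)/2$.

We also need some matrices of size $2m$. For $\beta=2$ they are $L=\operatorname{diag}(1_n,-1_n)$, $\hat z=\operatorname{diag}(z,\bar z)$ and $\hat u_1=\operatorname{diag}(x,x)$, and $\operatorname{Det}$ denotes the determinant. For $\beta=1$ we tensor these with $1_2$ and add $\hat u_2=i\operatorname{diag}(b,b)\otimes\sigma_3$. In this case $B$ is called self-dual if $B\mathbb J$ is antisymmetric, where $\mathbb J=1\otimes i\sigma_2$. We then set $\operatorname{Det}B=\operatorname{Pf}(B\mathbb J)/\operatorname{Pf}\mathbb J$, so that $(\operatorname{Det}B)^2=\det B$.

Let $dQ$ be the invariant probability measure on Hermitian matrices of size $2m$ with $Q^2=1$ and $\operatorname{tr}Q=0$, self-dual if $\beta=1$. Define $G_c=i(Q+\gamma_cL)$, $D_\alpha=[u_\alpha]\otimes1-1\otimes\hat u_\alpha$, and

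$$
w(Q)=\exp\Big\{\frac\beta4\operatorname{tr}\Big(\sum_\alpha\hat u_\alpha^\dagger Q\hat u_\alpha Q-2i\hat zQ\Big)\Big\},
$$

$$
\begin{aligned}
K={}&C\otimes\hat z+iX^\dagger\Gamma X\otimes L-F\otimes1+\sum_\alpha\big[iD_\alpha^\dagger(C\otimes Q)D_\alpha-U_\alpha\otimes\hat u_\alpha\big]\\
&-\sum_{c=0}^M\big(i\gamma_cX_c^\dagger\otimes L-Y_c^\dagger\otimes1\big)\,G_c^{-1}\big(i\gamma_cX_c\otimes L-Y_c\otimes1\big).
\end{aligned}\tag{4}
$$

Here and below, $X$ and $Y$ are padded with zero rows when necessary.

**Theorem.** *Fix $M\ge1$, couplings $\gamma_1,\dots,\gamma_M>0$, and $n$ distinct triples $(z_j,x_j,b_j)$ with $\operatorname{Im}z_j\ge0$. As $N\to\infty$, the law of $(X,C)$ converges in total variation to the following probability law on $C>0$:*

$$
\mathcal P(X,C)=\mathcal N\Big(\frac\beta{2\pi}\Big)^{nM+m}\,
\frac{e^{-\frac\beta2\operatorname{tr}C^{-1}R}}{(\det C)^{\kappa}}\,
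\Big\langle\delta(F_-)\int dQ\,w(Q)\operatorname{Det}K\prod_{c=1}^M\operatorname{Det}G_c\Big\rangle_v ,\tag{5}
$$

*where*

$$
\kappa=\frac\beta2(M-1)+2n+2,\qquad \mathcal N=\prod_{j=1}^n\frac{(2j/\beta-1)!}{(2(n+j)/\beta-1)!}.
$$

*The average of a product of $\ell$ cross sections (2) converges to the corresponding moment of (5) if $\ell<1+\beta M/2$. It converges for every $\ell$ if all $\operatorname{Im}z_j>0$.*

The delta function is taken on anti-Hermitian matrices. It expresses flux conservation and reduces to (2) for $n=1$. The density of the amplitudes $X$ follows by integrating over $C$, $v$ and $Q$, whose dimensions depend only on $n$ and $\beta$.

For $\beta M>2$, or with absorption, the energy and parametric autocorrelations considered in [3] are thus second moments of the case $n=2$. So are the correlations of partial cross sections. The theorem also covers scattering, through the mapping of [5]. Opening a further channel of strength $\gamma$ at $e_0$ replaces $\psi_j$ by $\psi_j/(1+i\gamma\psi_j(0))$. Hence (5) gives the joint law of a whole column of the $S$ matrix at different energies and fields. All its moments converge, since $S$ is bounded.

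We now prove the theorem. Throughout, $N$ is large and constants do not depend on $N$.

*(i) Nondegeneracy.* Equation (1) reads

$$
H\Psi=\Phi\equiv N^{-1}\Psi[z]+Y-N^{-1/2}\sum_\alpha V_\alpha\Psi[u_\alpha].\tag{6}
$$

With $U_\alpha=N^{-1/2}\Psi^\dagger V_\alpha\Psi$ we have $\Psi^\dagger\Phi=F$, so $F_-=0$. Each $\psi_j(1)$ is a nonzero rational function of the matrix entries and is therefore almost surely nonzero. Since the triples are distinct, Lagrange interpolation gives the following property.

(S) If no $\psi_j(1)$ vanishes, the products of $X_1$ and $Y_1$ with monomials of degree less than $n$ in $[z],[u_\alpha]$ span $\mathbb F^m$.

We claim that $e_0,\dots,e_M$ and the columns of $\Psi$ are almost surely linearly independent. Let $\mathcal G_\tau$ be the inverse of the matrix in (1), with $\Gamma=0$, at a triple $\tau\in\mathbb C\times\mathbb R^2$. For at most $2n$ distinct triples, the vectors $e_c$ and $\mathcal G_\tau e_c$, $0\le c\le M$, are almost surely independent.

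By rationality, one example suffices to show this. Place each $e_c$ in its own copy of $\mathbb R^{2n+1}\otimes\mathbb R^2$ as $f\otimes(1,0)$, where $f$ has no zero entry. On that copy take $H=H_0\otimes1$ with $H_0$ generic and diagonal, $V_1=t_1$, and $V_2=t_2\,1\otimes i\sigma_2$. Projection on an eigenvector of $\sigma_2$ gives the vectors $f$ and $(\zeta_\tau-H_0)^{-1}f$, with distinct $\zeta_\tau$ for generic $t_1,t_2$. They are independent because a nonzero function $a_0+\sum_\tau a_\tau/(\zeta_\tau-E)$ has at most $2n$ zeros.

Now $\psi_j=\mathcal G_{(z_j,x_j,b_j)}(e_0-i\Gamma\psi_j)$, which proves the claim for $\beta=2$. For $\beta=1$ we also have $\bar\psi_k=\mathcal G_{(\bar z_k,x_k,-b_k)}(e_0+i\Gamma\bar\psi_k)$. A linear relation would require two of these triples to coincide, with $-\Gamma\psi_j=\Gamma\bar\psi_k$. Then $\psi_j=\bar\psi_k$, so $\Gamma\psi_j=0$, which has probability zero.

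Next, $(X,C,U)\mapsto F_-$ is a submersion wherever no $\psi_j(1)$ vanishes. Suppose that $\operatorname{Re}\operatorname{tr}(\Omega\,dF)=0$ with $\Omega$ anti-Hermitian. Varying $C$, $U_\alpha$, $X_0$ and $X_1$ gives

$$
[z]\Omega=\Omega[\bar z],\qquad [u_\alpha]\Omega=\Omega[u_\alpha],\qquad Y_0\Omega=0,\qquad X_1\Omega'=0,
$$

where $\Omega'=[i]\Omega+\Omega[i]$. The left kernel of $\Omega'$ contains $X_1$ and is invariant under $[i]$, $[z]$ and $[u_\alpha]$. By (S), $\Omega'=0$, which means $\Omega=0$ for $\beta=2$. For $\beta=1$ it means that $\Omega$ acts on $\mathbb C^n$ as $y\mapsto\bar y\omega$. The first two relations allow $\omega_{jk}\ne0$ only if $(z_j,x_j,b_j)=(z_k,x_k,-b_k)$. Each column of $\omega$ thus has at most one nonzero entry, and $Y_0\Omega=0$ forces $\omega=0$. In particular, the delta function in (5) is a well-defined surface measure.

*(ii) The density at finite $N$.* Write $\Psi=\sqrt N\,OC^{1/2}$ with $O^\dagger O=1$, and put $P=1-OO^\dagger$. Introduce

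$$
\tilde X=XC^{-1/2},\quad \tilde Y=YC^{-1/2},\quad Z=C^{1/2}[z]C^{-1/2},\quad J_\alpha=C^{1/2}[u_\alpha]C^{-1/2},
$$

together with $v_\alpha=\sqrt N\,O^\dagger V_\alpha O$ and $\xi_\alpha=PV_\alpha O$. Then (6) becomes

$$
NO^\dagger HO=h\equiv Z+\tilde X^\dagger\tilde Y-\sum_\alpha v_\alpha J_\alpha,\qquad
\sqrt N\,PHO=\Xi\equiv P\tilde Y-\sum_\alpha\xi_\alpha J_\alpha ,\tag{7}
$$

and $h=C^{-1/2}FC^{-1/2}$.

The affine map $\Psi\mapsto\Phi-H\Psi$ has Jacobian $\mathcal J=\prod_j|\det A_j|^2$. The joint law of $(H,V,\Psi)$ is therefore the Gaussian measure times $\delta(H\Psi-\Phi)\,\mathcal J\,d\Psi$. Variations of $H$ reach every direction of $H\Psi-\Phi$ except those measured by $F_-$, and (i) supplies the rest. By the coarea formula we may thus integrate over $H$ first, at fixed $\Psi$.

Let $d=nm+m-n$, the dimension of the Hermitian $m\times m$ matrices. The blocks $O^\dagger HO$, $PHO$ and $PHP$ are independent. Integration over the first two imposes (7) and gives the factor

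$$
\det(NC)^{-\beta N/2}N^{2nm-d}\,\delta(h_-)\Big(\frac{\beta N}{4\pi}\Big)^{d/2}\Big(\frac{\beta N}{2\pi}\Big)^{n(N-m)}e^{-\frac\beta{4N}\|h\|^2-\frac\beta2\|\Xi\|^2}.
$$

We use two standard Jacobians [15]. First, $d\Psi=\omega_N(\det C)^{\beta N/2-d/m}dC\,dO$, where $dO$ is the invariant probability measure. Integrating $e^{-\beta\|\Psi\|^2/2}$ and applying Laplace's method at $C=1$ gives $\omega_N\sim(2\pi e/\beta)^{nN}(\beta N/4\pi)^{d/2}$. Second, under $dO$ the matrix $\tilde X$ has a density

$$
\varrho_N(\tilde X)\propto\det(1-\tilde X^\dagger\tilde X/N)^{\beta(N-M-m)/2-1},\qquad \tilde X^\dagger\tilde X<N,
$$

which tends to $(\beta/2\pi)^{n(M+1)}e^{-\beta\|\tilde X\|^2/2}$.

With respect to the $N$-independent measure $d\nu=\delta(h_-)(\det C)^{-d/m}d\tilde X\,dC\,dv$, the density of $(\tilde X,C,v)$ is consequently

$$
p_N=c_N\,\varrho_N(\tilde X)\,\chi(v)\,e^{-\frac\beta{4N}\|h\|^2}\big\langle e^{-\frac\beta2\|\Xi\|^2}\mathcal J\big\rangle,\qquad
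c_N\sim e^{nN}N^{nm}\Big(\frac\beta{4\pi}\Big)^d\Big(\frac{2\pi}\beta\Big)^{nm}.\tag{8}
$$

Here $\chi$ is the density defining $\langle\cdot\rangle_v$. The bracket averages over the independent Gaussian blocks $\xi_\alpha$, $PHP$ and $PV_\alpha P$. By invariance it depends on $O$ only through $\tilde X$.

*(iii) Duality.* We have $\mathcal J=\operatorname{Det}\hat A$, where

$$
\hat A=N^{-1}1\otimes\hat z+i\Gamma\otimes L-H\otimes1-N^{-1/2}\sum_\alpha V_\alpha\otimes\hat u_\alpha .
$$

Indeed, $\hat A$ is the direct sum of the $A_j$ and $A_j^\dagger$ and, for $\beta=1$, their transposes. Write $\operatorname{Det}\hat A$ as the Grassmann integral of $\exp(\bar\theta\hat A\theta)$ for $\beta=2$, or of $\exp(\frac12\theta^T\hat A\mathbb J\theta)$ for $\beta=1$. Let $\Theta$ be $\sum_k\theta_k\bar\theta_k$ or $\mathbb J\sum_k\theta_k\theta_k^T$, respectively, where $k$ labels an orthonormal basis of the range of $P$. Averaging over $PHP$ and $PV_\alpha P$ produces

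$$
\exp\Big\{-\frac\beta{4N}\operatorname{tr}\Theta(1+\mathcal T/N)\Theta\Big\}=\big\langle e^{-\frac{i\beta}2\operatorname{tr}\Sigma\Theta}\big\rangle_\Sigma,\qquad
\mathcal T\Theta=\sum_\alpha\hat u_\alpha^\dagger\Theta\hat u_\alpha .
$$

The matrix $\Sigma$ is Hermitian of size $2m$, self-dual if $\beta=1$, with density proportional to $\exp\{-\frac{\beta N}4\operatorname{tr}\Sigma(1+\mathcal T/N)^{-1}\Sigma\}$. The averaged blocks can therefore be replaced exactly by $iP\otimes\Sigma$.

Multiply the rows and columns in the range of $O$ by $\sqrt N$. The average of $\mathcal J$ at fixed $\xi$ becomes

$$
N^{-2nm}\Big\langle\operatorname{Det}\begin{pmatrix}B_0&B_2\\ B_1&P\otimes(i\Sigma+\hat z/N)+iP\Gamma P\otimes L\end{pmatrix}\Big\rangle_\Sigma ,\tag{9}
$$

where the lower right block acts on the range of $P$ and

$$
\begin{aligned}
B_0&=1\otimes\hat z+i\tilde X^\dagger\Gamma\tilde X\otimes L-h\otimes1-\textstyle\sum_\alpha v_\alpha\otimes\hat u_\alpha,\\
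B_1&=iP\Gamma\tilde X\otimes L-\Xi\otimes1-\textstyle\sum_\alpha\xi_\alpha\otimes\hat u_\alpha,\\
B_2&=i\tilde X^\dagger\Gamma P\otimes L-\Xi^\dagger\otimes1-\textstyle\sum_\alpha\xi_\alpha^\dagger\otimes\hat u_\alpha^\dagger .
\end{aligned}
$$

The vectors $Pe_0,\dots,Pe_M$ and the columns of the $\xi_\alpha$ lie in a subspace of fixed dimension. Hence the determinant in (9) equals $\operatorname{Det}(i\Sigma+\hat z/N)^{N-k}$, with $k$ fixed, times the $\operatorname{Det}$ of a matrix of fixed size.

*(iv) The pointwise limit.* For fixed $k$ and every polynomial $\varphi$,

$$
\frac{\big\langle\operatorname{Det}(i\Sigma+\hat z/N)^{N-k}\varphi(\Sigma)\big\rangle_\Sigma}{2^d\mathcal N\,N^{nm}e^{-nN}}\longrightarrow\int dQ\,w(Q)\varphi(Q).\tag{10}
$$

To see this, compare with the ensemble having $\mathcal T=0$. The relative density is at most $e^{O(1+\|\Sigma\|^2)}$ and tends to $\exp(\frac\beta4\operatorname{tr}\Sigma\mathcal T\Sigma)$. In that ensemble the eigenvectors are Haar distributed. The $2n$ eigenvalues, with Kramers pairs counted once, have weight $e^{-N\sum s_i^2/2}\prod_{i<j}|s_i-s_j|^{4/\beta}$.

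Since $|\operatorname{Det}(i\Sigma+\hat z/N)|\le\prod_i(|s_i|+\|\hat z\|/N)$, Laplace's method localizes each $s_i$ at $\pm1$, with Gaussian weight $e^{-N(s_i\mp1)^2}$. The Vandermonde factor suppresses the sector with $n+l$ positive eigenvalues by $N^{-2l^2/\beta}$. In the surviving sector $l=0$ we have $\Sigma\to Q$ and $\operatorname{Det}(iQ)=1$, and $\hat z$ contributes $\exp(-\frac{i\beta}2\operatorname{tr}\hat zQ)$. The weight of this sector is asymptotic to

$$
\binom{2n}n e^{-nN}\,2^{2nm}\,\frac{I_n(2N)^2}{I_{2n}(N)},
$$

where, with $\vartheta=2/\beta$, Mehta's integral [15] is

$$
I_k(a)=\int_{\mathbb R^k}e^{-a\sum s_i^2/2}\prod_{i<j}|s_i-s_j|^{2\vartheta}ds=\frac{(2\pi)^{k/2}}{a^{[k+\vartheta k(k-1)]/2}}\prod_{j=1}^k\frac{(j\vartheta)!}{\vartheta!}.
$$

This weight equals the denominator in (10), which proves (10).

Now fix $(\tilde X,C,v)$. The Gram matrix of the $Pe_c$ and the columns of the $\xi_\alpha$ tends to the identity in probability, and all moments of $\|\xi_\alpha\|$ are bounded. Thus $\|\tilde X\|^2+\|\Xi\|^2\to\operatorname{tr}C^{-1}R$.

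At $\Sigma=Q$, the lower right block of (9) tends to $G_c$ along $Pe_c$ and to $iQ$ along the $\xi_\alpha$. Its Schur complement is $(C^{-1/2}\otimes1)K(C^{-1/2}\otimes1)$. The determinant of fixed size therefore tends to $(\det C)^{-2n}\operatorname{Det}K\prod_c\operatorname{Det}G_c$, which is in particular a polynomial in $Q$.

The constants in (8)–(10) multiply in the limit to $\mathcal N(\beta/2\pi)^{m-n}$. Moreover,

$$
d\nu=\delta(F_-)(\det C)^{2n-\kappa}dX\,dC\,dv .\tag{11}
$$

Hence $p_N$ converges pointwise to the density given by (5) before integration over $v$. It remains to show that no probability escapes.

*(v) A uniform bound.* Let $\Lambda=1+\|\tilde X\|+\|\tilde Y\|+\sum_\alpha(\|J_\alpha\|+\|v_\alpha\|)$. The constraint $h=h^\dagger$ gives $\|Z-Z^\dagger\|\lesssim\Lambda^2$. Since

$$
\|Z\|^2=\operatorname{Re}\operatorname{tr}[z]^2+\tfrac12\|Z-Z^\dagger\|^2,
$$

it follows that $\|Z\|+\|h\|\lesssim\Lambda^2$. By (9) and (10), $c_N$ times the average of $\mathcal J$ at fixed $\xi$ is bounded by a fixed polynomial in $\Lambda$ and $\|\xi_\alpha\|$.

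Apply the Cauchy–Schwarz inequality in $\xi$. With $W=\sum_\alpha J_\alpha^\dagger J_\alpha$,

$$
\big\langle e^{-\beta\|\Xi\|^2}\big\rangle=\det(1+2W/N)^{-\beta(N-m)/2}\exp\big\{-\beta\operatorname{tr}\tilde Y^\dagger P\tilde Y(1+2W/N)^{-1}\big\}.
$$

For every $k$ and all $N\ge N_0(k)$, the determinant factor is $\lesssim(1+\operatorname{tr}W)^{-2k}$. Let $\epsilon$ be the smallest eigenvalue of $1-\tilde X^\dagger\tilde X/N$. Then $\tilde Y^\dagger P\tilde Y\ge\epsilon\tilde Y^\dagger\tilde Y$, so the exponential is

$$
\lesssim\epsilon^{-k}(1+\operatorname{tr}W)^k(1+\|\tilde Y\|^2)^{-k}.
$$

Finally, $\varrho_N\lesssim\epsilon^ke^{-\|\tilde X\|^2/4}$. As $k$ is arbitrary, we obtain for every $k$ and all large $N$

$$
p_N\lesssim\Lambda^{-k}.\tag{12}
$$

*(vi) One point.* For $n=1$ this improves to

$$
p_N\lesssim\Lambda^{-k}/\operatorname{tr}C .\tag{13}
$$

Indeed, $A\psi=e_0$ and $\|\psi\|^2=N\operatorname{tr}C$. The column of (9) along $\psi$ in the copy of $A$ therefore has norm at most $\Lambda/\sqrt{\operatorname{tr}C}$. The same holds for the row along $\psi^\dagger$ in the copy of $A^\dagger$. For $\beta=1$, the transposed copies supply one more such row and column. These rows and columns meet in zero entries, because they belong to different copies. Extracting $(\operatorname{tr}C)^{-1/2}$ from each gives a factor $1/\operatorname{tr}C$ in $\operatorname{Det}$, and the rest is polynomially bounded as before. This proves (13).

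Write $\psi(0)=p-iq$ and $\eta=\operatorname{Im}z$. The delta function in (11) is now a constant multiple of $\delta(q-\sum_c\gamma_c|\psi(c)|^2-\eta\operatorname{tr}C)$, and we use it to eliminate $q$. Let $0\le\ell<1+\beta M/2$ if $\eta=0$, and $\ell=0$ if $\eta>0$. We show that

$$
\int_{\Lambda\le r}\frac{q^\ell}{\operatorname{tr}C}\,d\nu\lesssim r^{O(1)},\qquad r\ge1 .\tag{14}
$$

For $\beta=2$, the condition $\Lambda\le r$ gives $C\ge r^{-2}$ and $|p|,q\le r\sqrt C$. Up to a power of $r$, the integral is bounded by $\int_{r^{-2}}^\infty C^{(\ell+M+1)/2-M-2}dC$, which converges for $\ell<M+1$.

For $\beta=1$, let $c_1\ge c_2$ be the eigenvalues of $C$ and $\phi$ its rotation angle. Then $dC/\operatorname{tr}C\lesssim dc_1dc_2d\phi$, and

$$
\|\tilde Y_0\|^2=\frac{\cos^2\phi}{c_1}+\frac{\sin^2\phi}{c_2},\qquad
\|\tilde X_c\|^2+\gamma_c^{-2}\|\tilde Y_c\|^2=|\psi(c)|^2\operatorname{tr}C^{-1}\quad(c\ge1).
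$$

Together with $q\le r\sqrt{c_1}$, these give $c_1\ge r^{-2}$ and $\sum_c\gamma_c|\psi(c)|^2\lesssim r^2\min(c_2,\sqrt{c_1})$. The bound $\|\tilde X_0\|\le r$ confines $p$ to an interval of length $2r/\|\tilde Y_0\|$, and $\int d\phi/\|\tilde Y_0\|\lesssim\sqrt{c_2}\,\ln(ec_1/c_2)$. Up to a power of $r$, the left side of (14) is thus at most

$$
\int_{r^{-2}}^\infty\frac{dc_1}{c_1^{(M+3)/2}}\int_0^{c_1}\frac{dc_2}{c_2^{M/2+1}}\,\min(c_2,\sqrt{c_1})^{M+\ell}\,\ln\frac{ec_1}{c_2}.
$$

The inner integral is $\lesssim c_1^{M/4+\ell/2}(1+|\ln c_1|)$, so the outer one converges for $\ell<1+M/2$. This proves (14).

By (13) and (14), the functions $q^\ell p_N$ have a common $\nu$-integrable majorant. For $\eta>0$ this extends to every $\ell$, because $q^2\le\Lambda^2\operatorname{tr}C\le\Lambda^2q/\eta$. In particular, $X$, $\operatorname{tr}C$ and $1/|\psi(1)|$ are tight, and $q^\ell$ is uniformly integrable.

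*(vii) Several points.* Apply (vi) to each $\psi_j$. Outside an event of arbitrarily small probability, $\operatorname{tr}C$ is bounded and $X$ lies in a compact set on which no $\psi_j(1)$ vanishes. We work on this set.

Multiplying the rows in (S) by $C^{-1/2}$ gives the products of $\tilde X_1,\tilde Y_1$ with monomials in $Z,J_\alpha$. Hence $\|C^{-1/2}\|\lesssim\Lambda^{O(1)}$, and the further condition $\Lambda\le r$ defines a compact subset of the constraint surface.

The $\nu$-measure of this subset grows at most polynomially in $r$. Indeed, $F_-$ is a function of $X$ plus a fixed linear function of $(C,U)$. Modulo the range of the linear part, it is a submersion in $X$ by (i), with finite surface measure on the compact set. The remaining equations define affine subspaces in $(C,U)$, and all powers of $\det C$ are polynomially bounded.

By (12), the probability of $\Lambda>r$ on this set tends to zero as $r\to\infty$, uniformly in large $N$. The laws are therefore tight on the constraint surface. Bounded pointwise convergence on its compact subsets now gives convergence in total variation. The statement on moments follows from (vi), $q_{jc}\le q_j$ and Hölder's inequality. ∎

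At a single real energy and zero field the matrix integrals can be done explicitly. Write $\psi(0)=p-iq$ and $\sqrt{\gamma_c}\,\psi(c)=\sqrt q\,f_c$. Then $f$ is a unit vector in $\mathbb C^M$, and the $|f_c|^2$ are the branching ratios. Put $g_c'=(\gamma_c^{-1}-\gamma_c)/2$, $\mu=\sqrt{1-\lambda^2}$, $\Pi=\prod_{c=1}^M(g_c+\lambda)$, and

$$
y=\frac{1+p^2+q^2}{2q},\quad \zeta=\frac{1+\psi(0)^2}{2q},\quad s=\sum_c\frac{|f_c|^2}{g_c+\lambda},\quad t=\sum_c\frac{g_c'f_c^2}{g_c+\lambda}.
$$

**Corollary.** *Let $n=1$ and $z=x=b=0$, and let $df$ be the uniform probability measure on the unit sphere. With respect to $q^{-2}dp\,dq\,df$, the limiting densities for the GUE and GOE are*

$$
\mathcal P_2=\frac{M(M+1)}{4\pi}\,\frac{\int_{-1}^1d\lambda\;\Pi\,(y+\lambda+\mu^2s)}{\big(y+\sum_cg_c|f_c|^2\big)^{M+2}},\tag{15}
$$

$$
\mathcal P_1=\frac{M(M+1)(M+2)}{8\pi}\,
\frac{\int_{-1}^1d\lambda\;\mu^2\,\Pi\,\big[y+\lambda+2\mu^2s+(y-\lambda)(\mu^2s^2+|t|^2)-2\operatorname{Re}(\bar\zeta t)\big]}
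{\big[(y+\sum_cg_c|f_c|^2)^2-|\zeta+\sum_cg_c'f_c^2|^2\big]^{M/2+2}}.\tag{16}
$$

*Proof.* The matrix $Q$ is uniform on a sphere of dimension $4/\beta$. A rotation preserving $L=\sigma_3$ brings it to $\lambda\sigma_3+\mu\sigma_1$, tensored with $1_2$ if $\beta=1$. The density of $\lambda$ is $1/2$ for $\beta=2$ and $3\mu^2/4$ for $\beta=1$. Also $\operatorname{Det}G_c=2\gamma_c(g_c+\lambda)$ and $G_c^{-1}=-G_c/\operatorname{Det}G_c$.

For $\beta=1$, replace the coordinates $(\operatorname{Re}\psi,\operatorname{Im}\psi)$ by $(\psi,\bar\psi)$. With $a_\pm=p+i(\lambda\pm q)$, Eq. (4) gives

$$
16\operatorname{Det}K=\det\begin{pmatrix}
a_+&i\mu(1+2qs)&a_++2iq\bar t&i\mu\\
i\mu&\bar a_+&i\mu&\bar a_-\\
a_-&i\mu&a_+&i\mu\\
i\mu&\bar a_+-2iqt&i\mu(1+2qs)&\bar a_+
\end{pmatrix}.
$$

Subtract column 1 from 3 and column 4 from 2, then row 3 from 1 and row 2 from 4. Eliminating the indices 1 and 4 leaves

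$$
4q^2\big(|\bar a_-t-\bar a_++i\mu^2s|^2+\mu^2|a_-s+i(t-1)|^2\big).
$$

Since $|a_\pm|^2+\mu^2=2q(y\pm\lambda)$ and $a_+\bar a_-+\mu^2=2q\bar\zeta$, this is $8q^3$ times the bracket in the numerator of (16). Similarly, $\det R$ is $q^2$ times the bracket in its denominator. Further,

$$
\delta(F_-)\,dC=2\,\delta\Big(q-\sum_c\gamma_c|\psi(c)|^2\Big)dC_{11}dC_{12}dC_{22},
$$

and the inverse Wishart integral over these three entries equals $4\pi(M+2)!\,(\det R)^{-M/2-2}$.

For $\beta=2$, $K$ is the upper left $2\times2$ corner of the displayed matrix, so $\det K=2q(y+\lambda+\mu^2s)$. Here $R=2q(y+\sum_cg_c|f_c|^2)$, and the $C$ integral equals $(M+1)!\,R^{-M-2}$.

In both cases $\prod_c\gamma_c\,d^2\psi(c)=\pi^Mq^{M-1}dq\,df/(M-1)!$. Collecting the factors in (5) gives (15) and (16). ∎

Integrating (15) over $p$ gives the joint GUE density of the partial cross sections $q_c=q|f_c|^2$:

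$$
\frac{(2M+1)!!}{4\mathcal D^{M+3/2}}\int_{-1}^1d\lambda\;\Pi\,\Big[\frac{\mathcal D}{2M+1}+1+q^2+2q\lambda+2\mu^2\sum_c\frac{q_c}{g_c+\lambda}\Big],\qquad
\mathcal D=1+q^2+2\sum_cg_cq_c .\tag{17}
$$

For equivalent channels, multiplication by the simplex volume $q^{M-1}/(M-1)!$ recovers the distribution of [3], including its coefficients $A_M$ and $B_M$. For ideal channels, (15) and (16) give the known law $\mathcal P(q)\propto q^{\beta M/2-1}(1+q)^{-\beta M-1}$ [16]. The GOE law of the total cross section alone is accessible from [6,7], whereas Eq. (16) resolves it into channels.

For arbitrary couplings, the integral of (15) or (16) over $f$ depends only on $y$, since $|\zeta|^2=y^2-1$ and the phase of $\zeta$ can be absorbed in $f$. This integral is of order $y^{-\beta M/2-1}$ at large $y$. Hence $\mathcal P(q)$ is of order $q^{\beta M/2-1}$ at small $q$ and $q^{-\beta M/2-2}$ at large $q$. These exponents obey the replacement $M\to M/2$ that was proposed in [3] for weak coupling. They also show that the limiting moment $\langle q^\ell\rangle$ is infinite for $\ell\ge1+\beta M/2$, the threshold in the theorem.

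In conclusion, Eq. (5) gives the joint statistics of all partial and total photodissociation cross sections at any finite set of energies and external fields. The proof covers the Gaussian ensembles at the band center, a fixed number of channels with arbitrary transmission, and a dipole vector orthogonal to the channel vectors. Direct transitions and non-Gaussian Hamiltonians are not treated.

**References**

[1] R. Schinke, *Photodissociation Dynamics* (Cambridge University Press, 1993).

[2] J. J. M. Verbaarschot, H. A. Weidenmüller and M. R. Zirnbauer, Phys. Rep. **129**, 367 (1985).

[3] Y. V. Fyodorov and Y. Alhassid, Phys. Rev. A **58**, R3375 (1998); arXiv:cond-mat/9802105.

[4] Y. Alhassid, Y. V. Fyodorov, T. Gorin, W. Ihra and B. Mehlig, arXiv:cond-mat/0309521.

[5] T. Gorin, B. Mehlig and W. Ihra, arXiv:cond-mat/0404440; T. Gorin, arXiv:nlin/0510005.

[6] Y. V. Fyodorov, D. V. Savin and H.-J. Sommers, J. Phys. A **38**, 10731 (2005).

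[7] A. Jarosz, P. Vidal and E. Kanzieper, arXiv:1412.7970. For the underlying Poisson kernel see P. W. Brouwer, Phys. Rev. B **51**, 16878 (1995).

[8] S. Kumar, B. Dietz, T. Guhr and A. Richter, Phys. Rev. Lett. **119**, 244102 (2017).

[9] N. Gluth, A. Aldabag and T. Guhr, arXiv:2609.37724.

[10] G. Hackenbroich and H. A. Weidenmüller, Phys. Rev. Lett. **74**, 4118 (1995); Z. Pluhař and H. A. Weidenmüller, arXiv:1210.0720.

[11] B. Dietz, H. L. Harney, A. Richter, F. Schäfer and H. A. Weidenmüller, arXiv:0912.4407.

[12] Y. V. Fyodorov and D. V. Savin, arXiv:2606.10957.

[13] Y. V. Fyodorov, arXiv:2506.21058.

[14] E. Brézin and S. Hikami, Commun. Math. Phys. **214**, 111 (2000); **223**, 363 (2001). For a review see P. J. Forrester, arXiv:2501.07144.

[15] P. J. Forrester, *Log-Gases and Random Matrices* (Princeton University Press, 2010), Chaps. 3 and 4.

[16] T. Sh. Misirpashaev, P. W. Brouwer and C. W. J. Beenakker, Phys. Rev. Lett. **79**, 1841 (1997).
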